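# Diagnostic tests for generic dimension reduction subspaces

Claude

*Autonomous unpublished manuscript*

## Summary

A subspace gives a sufficient reduction when the response is independent of the predictors given their projection onto it. Nonparametric tests of this hypothesis usually assume smooth conditional distributions. We show that smoothness can be dropped for almost every subspace. Suppose that the $p$ predictors have a square-integrable density. For almost every subspace of dimension $d<p$, our statistic is asymptotically standard normal under the null hypothesis, for any link under which the response is not a function of the projection. After centring, it has the same limit under every fixed alternative. The test detects all departures whose size, measured by a weighted conditional distance covariance, is of larger order than $n^{-\min(1/2,\,1-d/p)}$.

For bounded densities on a ball we also treat an arbitrary subspace, possibly estimated from independent data, after a random perturbation through an angle of order $\varepsilon\le1$. When $n\varepsilon^{d/2}\ge1$, the minimax separation rate for the perturbed subspace is $\max\{n^{-1/2},(n\varepsilon^{d/2})^{-(1-d/p)}\}$. For a uniformly random subspace, the parametric rate is attainable over these densities if and only if $p\ge2d$.

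*Some key words:* Asymptotic normality; Central subspace; Conditional independence; Distance covariance; Minimax rate; Radon transform.

## 1. Introduction

Let $Y\in\mathbb R$ be a response, $X\in\mathbb R^p$ a predictor, and $A$ a $p\times d$ matrix with orthonormal columns, where $1\le d<p$. The span of $A$ is a dimension reduction subspace (Cook, 1998) if

$$H_0:\quad Y\perp\!\!\!\perp X\mid A^{\mathsf T}X. \tag{1}$$

Under (1), we call the conditional law of $Y$ given $A^{\mathsf T}X$ the link.

Chen et al. (2015) tested (1) with a kernel estimate of conditional distance covariance. Their Theorem 2 gives a normal null limit. It assumes densities bounded away from zero, a compactly supported index, finite fourth moments, and more than $d/2$ bounded derivatives of the joint density with respect to the index. With a bandwidth $h\to0$, their test has power against local alternatives of order $(nh^{d/2})^{-1/2}$. They left the analysis of estimated subspaces and of discrete predictors open.

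Related procedures include those of Wang et al. (2015) and Maistre & Patilea (2019), the latter allowing an estimated single index with a twice differentiable link. Root-$n$ local power is available under smoothness (Delgado & González Manteiga, 2001; Song, 2009; Huang et al., 2016; Song & Yuan, 2026) or under rate conditions on estimated conditional laws (Zhang et al., 2024). Neykov et al. (2021) and Kim et al. (2022) give minimax theory over smoothness classes. Gao et al. (2026) obtain normal limits for mixed data by local polynomial debiasing, and Chen et al. (2026) show that one smooth conditional law can suffice for a local permutation test. Some restriction is unavoidable: Shah & Peters (2020) proved that a conditional independence test valid for all continuous distributions has no power, and Sutherland (2026) studies the corresponding obstruction for pointwise asymptotic level.

Hypothesis (1) has a special feature, since the conditioning variable is a projection of $X$. Almost every $d$-dimensional projection of a square-integrable density on $\mathbb R^p$ has $(p-d)/2$ square-integrable derivatives. This is classical in geometric measure theory and tomography (Kaufman, 1968; Natterer, 1986; Peres & Schlag, 2000; Mattila, 2015). In this paper we construct a statistic whose bias is controlled by this automatic regularity alone, and we show that the resulting rate cannot be improved. The idea has a precedent in Hall & Li (1993), who showed that the linearity condition holds approximately for most directions when $p$ is large. Here $p$ is fixed and the property in question is smoothness.

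Theorems 1 and 2 give the limit distribution and the power under a single condition on the law of $X$ and on $A$. That condition holds for almost every $A$ when $X$ has a square-integrable density. Theorem 3 removes the exceptional set, for bounded densities on a ball, by slightly perturbing the subspace. Theorem 4 determines the minimax rate in that class for every size of perturbation. Proofs are in the Appendix.

## 2. Theoretical developments

### 2·1. Preliminaries on distance covariance

Write $Z=A^{\mathsf T}X$, and suppose that $Z$ has a square-integrable density $f_A$. Let

$$c(\tau,s\mid Z)=E(e^{i\tau^{\mathsf T}X+isY}\mid Z)-E(e^{i\tau^{\mathsf T}X}\mid Z)E(e^{isY}\mid Z).$$

Following Székely et al. (2007), Chen et al. (2015) integrate $|c|^2$ over $(\tau,s)$ at each value of $Z$. We average over $Z$ first and define $D(A)\ge0$ by

$$D^2(A)=\int\big|E\{f_A(Z)c(\tau,s\mid Z)\}\big|^2\omega(\tau,s)\,d\tau\,ds,$$

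where $\omega$ is the standard normal density on $\mathbb R^{p+1}$. Density-weighted moments of this kind were used by Delgado & González Manteiga (2001) and Huang et al. (2016).

The averaging hides no dependence. Given $Z$, draw $X^*$ from the conditional law of $X$, independently of $(X,Y)$. The expectation inside the modulus is the Fourier transform of the finite signed measure

$$f_A(A^{\mathsf T}x)(P_{X,Y}-P_{X^*,Y})(dx,dy).$$

Since $f_A(Z)>0$ almost surely, $D(A)=0$ if and only if (1) holds.

Let $\phi(x)$ and $\psi(y)$ be the canonical feature maps of the kernels $\exp(-\|x-x'\|^2/2)$ and $\exp\{-(y-y')^2/2\}$. They have unit norm in their reproducing kernel Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$. Put $\bar\phi(z)=E\{\phi(X)\mid Z=z\}$ and $g_A=f_A\bar\phi$. The embedding of the signed measure above is

$$\mu=E\big[f_A(Z)\{\phi(X)-\bar\phi(Z)\}\otimes\psi(Y)\big],$$

and $D(A)=\|\mu\|$.

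### 2·2. Sufficiency test statistic

Take $n\ge4$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and form two disjoint halves of size $m=\lfloor n/2\rfloor$. With $K_h(z)=h^{-d}K(z/h)$, define

$$G_{ij}=\tfrac12K_h(Z_i-Z_j)\{\phi(X_i)-\phi(X_j)\}\otimes\{\psi(Y_i)-\psi(Y_j)\}.$$

Let $\hat\mu_1$ and $\hat\mu_2$ be the averages of $G_{ij}$ over the pairs within the first and second halves. Set $\hat u=\hat\mu_1/\|\hat\mu_1\|$, using a fixed unit vector if $\hat\mu_1=0$. With $H_{ij}=\langle\hat u,G_{ij}\rangle$ and all indices in the second half, put

$$\hat D=\langle\hat u,\hat\mu_2\rangle,\qquad
\hat\sigma^2=\binom m2^{-2}\Big[\sum_i\Big\{\sum_{j\ne i}(H_{ij}-\hat D)\Big\}^2-\sum_{i<j}(H_{ij}-\hat D)^2\Big]_+ . \tag{2}$$

The statistic is $T_n^*(A)=\hat D/\hat\sigma$. We reject (1) when $\hat D>z_\alpha\hat\sigma$, where $z_\alpha$ is the upper $\alpha$ quantile of $N(0,1)$. Every inner product in (2) is a finite combination of values of the two Gaussian kernels.

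Choosing a direction on one half and testing on the other follows Kim & Ramdas (2024) and Shekhar et al. (2023). The variance correction in (2) is of the type used for small bandwidths by Cattaneo et al. (2014).

### 2·3. Asymptotic results

Let $\chi$ be the characteristic function of $X$, and define

$$W(\theta)=|\chi(\theta)|^2+E|\chi(\theta+\tau)|^2,\qquad\tau\sim N(0,I_p).$$

We use the following conditions.

*Condition 1.* For some $t\in(0,d/2]$, $\ \int_{\mathbb R^d}(1+\|\xi\|)^{2t}W(A\xi)\,d\xi<\infty$.

*Condition 2.* The kernel $K$ is bounded, radial and supported in the unit ball. It integrates to one, and its moments of degrees $1,\ldots,\lfloor p/2\rfloor$ vanish.

*Condition 3.* The bandwidth is $h=c_0n^{-2/(d+2t)}$ for a constant $c_0>0$.

The function $W(A\xi)$ is the sum of the squared norms of the Fourier transforms of $f_A$ and $g_A$. Condition 1 therefore says that these functions exist and belong to the Sobolev space of order $t$. It does not involve $Y$, and it imposes no moments and no lower bound on a density. Throughout, write

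$$r_n=(nh^{d/2})^{-1}.$$

Under Condition 3, $r_n\asymp n^{-2t/(d+2t)}$. The words "almost every $A$" refer to the rotation-invariant distribution.

**Proposition 1.** *Suppose that either*

(i) *$X$ has a square-integrable density, in which case set $\gamma=p$; or*

(ii) *$E\|X_1-X_2\|^{-\gamma}<\infty$ for some $\gamma\in(d,p)$.*

*Then Condition 1 holds for almost every $A$ with $t=\min(\gamma-d,d)/2$, and Condition 3 gives $r_n\asymp n^{-\min(1/2,\,1-d/\gamma)}$.*

Case (ii) accommodates discrete predictors. It holds whenever more than $\gamma$ of the coordinates have a bounded joint density, whatever the other coordinates may be. In both cases the exceptional set depends only on the law of $X$, so the link may be chosen after $A$.

To exclude degenerate null distributions, define

$$\kappa=\sup_{a,b}E\big[f_A(Z)\operatorname{var}\{a(X)\mid Z\}\operatorname{var}\{b(Y)\mid Z\}\big],$$

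where $a$ and $b$ range over unit vectors in $\mathcal H_X$ and $\mathcal H_Y$. By considering orthonormal bases, one sees that $\kappa>0$ exactly when, with positive probability, the conditional laws of $X$ and $Y$ given $Z$ are both nondegenerate. If $X$ has a density, this means only that $Y$ is not a function of $Z$.

**Theorem 1.** *Fix $A$ and the law of $X$, and suppose that Conditions 1–3 hold.*

(i) *For every $\kappa_0>0$,*

$$\sup_x\big|\operatorname{pr}\{T_n^*(A)\le x\}-\Phi(x)\big|\to0,$$

*uniformly over all conditional laws of $Y$ given $X$ that satisfy (1) and $\kappa\ge\kappa_0$.*

(ii) *For every fixed conditional law that violates (1), $\{\hat D-D(A)\}/\hat\sigma\to N(0,1)$ in distribution.*

With Proposition 1(i), this replaces the smoothness, positivity, support and moment assumptions of Chen et al. (2015, Theorem 2) by square integrability of the predictor density, for almost every $A$. The limit is also free of nuisance parameters. The two parts together show that $\hat D\pm z_{\alpha/2}\hat\sigma$ is an asymptotically exact confidence interval for $D(A)$ at each fixed law with $\kappa>0$, whether or not (1) holds.

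The proof rests on two facts. First, the mean of $G_{12}$ can be written so that the kernel smooths only $f_A$ and $g_A$, never the link. Second, the bandwidth is so small that the contributing pairs form a sparse graph. Normality then comes from the number of these pairs, which is of order $r_n^{-2}$, although $nh^d$ does not diverge.

The next theorem covers local alternatives and degenerate links as well.

**Theorem 2.** *Fix $A$ and the law of $X$, and suppose that Conditions 1–3 hold. Uniformly over all conditional laws of $Y$ given $X$:*

(i) *$\hat D-D(A)=O_p(r_n)$ and $\hat\sigma=O_p(r_n)$;*

(ii) *for every $\eta>0$ and $0<\alpha\le1/2$,*

$$\operatorname{pr}\{\hat D-z_\alpha\hat\sigma-\eta r_n>D(A)\}\le\alpha+o(1).$$

By part (i), the power tends to one uniformly over laws with $D(A)\ge L_nr_n$, for any $L_n\to\infty$. If $X$ has a square-integrable density and $p\ge2d$, this is the parametric rate for almost every $A$.

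For comparison with Chen et al. (2015, Theorem 3), take $t=d/2$ and $E\|X\|^2<\infty$. Let $Y$ depend on $X$ through $(A+a_n\Delta)^{\mathsf T}X$, where $a_n\to0$. Suppose that the link is fixed and that the conditional mean $q$ of $\psi(Y)$ given the index has a bounded continuous derivative $\dot q$. Sobolev embedding gives $f_A\in L^3$, so dominated convergence yields

$$\mu/a_n\to E\big[f_A(Z)\phi(X)\otimes\{\zeta-E(\zeta\mid Z)\}\big],\qquad \zeta=\dot q(Z)\Delta^{\mathsf T}X.$$

The limit is nonzero unless $\zeta$ is a function of $Z$. Apart from that case, the test detects these rotations whenever $n^{1/2}|a_n|\to\infty$.

### 2·4. Estimated subspaces

A sequence of estimated subspaces may concentrate near an exceptional one. We deal with this by a random perturbation, in the spirit of smoothed analysis (Spielman & Teng, 2004).

Let $A_0$ be any $p\times d$ matrix with orthonormal columns, and complete it to an orthogonal matrix $(A_0,B_0)$. Let $U$ be a $(p-d)\times d$ matrix of independent uniform variables on $[-1,1]$, drawn independently of the predictors. For $0<\varepsilon\le1$, set

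$$A=(A_0+\varepsilon B_0U)(I_d+\varepsilon^2U^{\mathsf T}U)^{-1/2}. \tag{3}$$

The sine of the largest angle between the two subspaces is $\|B_0^{\mathsf T}A\|\le p\varepsilon$. Fix $M\ge3/2$. Let $\mathcal F$ be the class of densities on the unit ball that are at most $M$ times the uniform density.

**Theorem 3.** *Let $A$ be given by (3) with $\varepsilon=\varepsilon_n$. Suppose that Condition 2 holds and that*

$$nh^d\le1,\qquad n^2h^d\to\infty,\qquad n^2h^p=o(\varepsilon_n^{p-d}).$$

*Then conclusions (i) and (ii) of Theorem 2 hold, with probabilities taken over $U$ and the sample. They hold uniformly over $A_0$, over predictor densities in $\mathcal F$, and over all conditional laws of $Y$ given $X$, which may depend on $A$.*

Because the result is uniform in $A_0$, it applies to any estimator computed from independent data. The inference concerns the perturbed subspace, which is therefore the one to report.

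A suitable bandwidth exists whenever $n^2\varepsilon_n^d\to\infty$. The choice $h=n^{-1/d}$, which gives $r_n=n^{-1/2}$, is allowed when $p>2d$ and

$$\varepsilon_n\,n^{(p-2d)/\{d(p-d)\}}\to\infty .$$

For $d=1$ and $p\ge4$, one can thus take $\varepsilon_n=o(n^{-1/2})$. Such a perturbation leaves the limit distribution of a root-$n$ consistent estimator unchanged.

### 2·5. Optimality

Let $A$ be drawn either from (3) or from the rotation-invariant distribution. In the second case set $\varepsilon=1$. A model consists of a predictor density in $\mathcal F$, which does not depend on $A$, and a conditional law of $Y$ given $X$, which may depend measurably on $A$. Let $\mathcal M_0$ contain the models that satisfy (1) for almost all draws of $A$. Let $\mathcal M_1(\rho)$ contain those with $D(A)\ge\rho$ for almost all draws. Define

$$R_n(\rho)=\inf_\Psi\Big\{\sup_{\mathcal M_0}E\Psi+\sup_{\mathcal M_1(\rho)}E(1-\Psi)\Big\}.$$

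Here $\Psi$ ranges over all tests based on $A$ and the sample, expectations are over both, and an empty supremum is zero.

**Theorem 4.** *Let*

$$\rho_n=\max\Big[n^{-1/2},\ \min\big\{1,(n\varepsilon^{d/2})^{-(1-d/p)}\big\}\Big].$$

*For every $\eta\in(0,1)$ there are positive constants $c$ and $C$, depending only on $p,d,M$ and $\eta$, such that for all $n\ge4$ and $0<\varepsilon\le1$,*

$$R_n(c\rho_n)\ge1-\eta,\qquad R_n(C\rho_n)\le\eta .$$

For a uniformly distributed subspace the minimax rate is $n^{-\min(1/2,\,1-d/p)}$. Hence the exponent in Proposition 1(i) is sharp in this sense, even for bounded densities, and the parametric rate is attainable exactly when $p\ge2d$. At the other extreme, no vanishing separation can be detected when $\varepsilon\le n^{-2/d}$. The lower bound uses only $\|B_0^{\mathsf T}A\|\le p\varepsilon$, so this last conclusion applies to any fixed subspace, in agreement with Shah & Peters (2020). Theorem 4 thus measures how much randomness in the subspace is needed to overcome their impossibility result.

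## 3. Practical guidelines

### 3·1. Bandwidth choice

For a square-integrable predictor density, the bandwidth in Theorems 1 and 2 is a multiple of $n^{-2/\max(p,2d)}$. Its order involves no unknown smoothness index. These two theorems use the vanishing moments in Condition 2 only up to degree $\lfloor d/2\rfloor$. When $d\le3$, they therefore hold for any bounded radial probability kernel on the unit ball.

### 3·2. Assessing fits

Competing reductions, fitted on separate data, can be assessed through their estimates $\hat D$ and the lower confidence bounds of Theorem 3. This is more informative than testing (1), which an estimated subspace will seldom satisfy exactly.

For a prespecified $A$, the functions $f_A$ and $g_A$ may have more than $d/2$ bounded derivatives inside a known compact support but jump at its edge, as in the setting of Chen et al. (2015). In that case, retain each observation with probability $w(Z_i)$, where $w$ is infinitely differentiable on $\mathbb R^d$ and positive exactly on the interior of the support. This preserves the conditional law of $(X,Y)$ given $Z$. The retained observations satisfy Condition 1 with $t=d/2$.

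## 4. Discussion

The results concern the statistic of §2·2. They make no claim about the statistic or the permutation procedure of Chen et al. (2015). Separation is measured by $D(A)$, which vanishes only under (1) but is small for departures that oscillate rapidly. Rates in stronger distances are a separate question.

Theorem 3 requires the subspace to be estimated from data not used in the test. The case in which the same observations serve both purposes is not covered. We have not studied finite-sample behaviour, where sample splitting and higher-order kernels may have a cost.

## Appendix

Constants $c,C>0$ may change from line to line, and never depend on $n$, on $\varepsilon$ or, except in the proof of Theorem 1, on the conditional law of $Y$. We write $D=D(A)$ and $O_i=(X_i,Y_i)$.

### A·1. Averaging over subspaces

**Lemma 1.** *For either distribution of $A$ in §2·5 and every measurable $F\ge0$,*

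$$E\int_{\mathbb R^d}F(A\xi)\,d\xi\le C\varepsilon^{d-p}\int_{\mathbb R^p}F(\theta)\|\theta\|^{d-p}\,d\theta,$$

*where $C$ depends only on $p$.*

*Proof.* Under the invariant distribution, $A\xi$ is uniform on the sphere of radius $\|\xi\|$. Polar coordinates then give the assertion.

Under (3), substitute $v=(I_d+\varepsilon^2U^{\mathsf T}U)^{-1/2}\xi$. The Jacobian is bounded, and $A\xi=A_0v+\varepsilon B_0Uv$. The coordinates of $\varepsilon Uv$ are independent, each with density at most $(2\varepsilon\max_j|v_j|)^{-1}$, and $\|\varepsilon Uv\|\le p\|v\|$. The left side is therefore at most

$$C\int(\varepsilon\|v\|)^{d-p}\int_{\|y\|\le p\|v\|}F(A_0v+B_0y)\,dy\,dv .$$

On this domain, $\theta=A_0v+B_0y$ satisfies $\|\theta\|\le(1+p)\|v\|$, and the result follows. ∎

*Proof of Proposition 1.* In both cases,

$$\int|\chi(\theta)|^2(1+\|\theta\|)^{\gamma-p}\,d\theta<\infty .$$

In case (i) this is Plancherel's theorem. In case (ii) it follows from the energy identity $E\|X_1-X_2\|^{-\gamma}=c\int|\chi(\theta)|^2\|\theta\|^{\gamma-p}d\theta$. To obtain that identity, write $\|x\|^{-\gamma}=c\int_0^\infty e^{-s\|x\|^2/2}s^{\gamma/2-1}ds$ and apply Fourier inversion and Tonelli's theorem.

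Since

$$(1+\|\theta-\tau\|)^{\gamma-p}\le(1+\|\theta\|)^{\gamma-p}(1+\|\tau\|)^{p-\gamma},$$

we also have $\int W(\theta)(1+\|\theta\|)^{\gamma-p}d\theta<\infty$. Apply Lemma 1 with $F(\theta)=1(\|\theta\|>1)(1+\|\theta\|)^{2t}W(\theta)$, noting that $2t+d\le\gamma$. The integral in Condition 1 over $\|\xi\|>1$ has finite expectation and is thus finite almost surely. The remaining part is finite because $W\le2$. ∎

### A·2. Sparse U-statistics

Normal limits for statistics built from close pairs go back at least to Jammalamadaka & Janson (1986). We need a version with uniform error bounds.

**Lemma 2.** *Let $O_1,\ldots,O_m$ be independent with law $P$. Let $H$ and $J$ be symmetric kernels, with $J\in\{0,1\}$ and $|H|\le J$. Put*

$$\pi(o)=EJ(o,O_1),\qquad\Lambda=1+m\sup_o\pi(o),\qquad B=\Lambda^3m^2E\pi(O_1).$$

*Let $S=\sum_{i<j}H(O_i,O_j)$ and $V=\operatorname{var}S$. Let $\hat V$ be the bracket in (2), formed from $H(O_i,O_j)$ and their average. For an absolute constant $C$,*

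$$E|\hat V-V|\le CB^{1/2},\qquad
\sup_x\big|\operatorname{pr}(S-ES\le xV^{1/2})-\Phi(x)\big|\le C(B/V^2)^{1/5},$$

*the second inequality requiring $V>0$.*

*Proof.* We use the Efron–Stein inequality in the form $\operatorname{var}Q\le\sum_kE(Q-Q_k)^2$, where $Q_k$ is any function not involving $O_k$. Write $H_{ij}$ and $J_{ij}$ for the kernel values, and let $d_k=\sum_{j\ne k}J_{kj}$. Conditional binomial moments give

$$Ed_k^4\le C\Lambda^3mE\pi. \tag{A1}$$

Let $Q=\sum_i(\sum_{j\ne i}H_{ij})^2-\sum_{i<j}H_{ij}^2$. Expanding the squares shows that

$$\hat V=Q-(2m-3)\binom m2^{-1}S^2,\qquad V=EQ-(2m-3)\binom m2^{-1}(ES)^2,$$

where $\hat V$ is taken before truncation at zero. Truncation can only reduce $|\hat V-V|$.

Deleting observation $k$ changes $Q$ by at most $d_k^2+2\sum_jJ_{kj}d_j^{(k)}$, where $d_j^{(k)}=\sum_{l\ne j,k}J_{jl}$. By Cauchy–Schwarz, and then by conditioning on $(O_k,O_j)$,

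$$E\Big(\sum_jJ_{kj}d_j^{(k)}\Big)^2\le\sum_jE\{J_{kj}d_k(d_j^{(k)})^2\}\le C\Lambda^3mE\pi .$$

Hence $\operatorname{var}Q\le CB$. Also $V\le\Lambda m^2E\pi\le m\Lambda^2$ and $|ES|\le m\Lambda$, so that

$$m^{-1}E|S^2-(ES)^2|\le3\Lambda V^{1/2}\le3B^{1/2}.$$

This proves the first bound.

For the second, define

$$F_j(o)=\sum_{i<j}H(O_i,o)+(m-j)EH(o,O_1).$$

The Doob martingale differences of $S$ are $\Delta_j=F_j(O_j)-\int F_j\,dP$. Their conditional variances $s_j^2$ are the variances of $F_j(o)$ under $o\sim P$. Heyde & Brown (1970) show that, for martingale differences with finite fourth moments and total variance $V$, the Kolmogorov distance in the lemma is at most

$$C\Big[V^{-2}\Big\{\sum_jE\Delta_j^4+\operatorname{var}\Big(\sum_js_j^2\Big)\Big\}\Big]^{1/5}.$$

By Jensen's inequality and (A1), $\sum_jE\Delta_j^4\le CB$.

For $k<j$, let $F=F_j-H(O_k,\cdot)$. This function does not involve $O_k$, and $\{EF(o)^2\}^{1/2}\le C\Lambda$ for each $o$. Replacing $F_j$ by $F$ changes $s_j^2$ by at most

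$$\pi(O_k)+2\int|F(o)|J(O_k,o)\,dP(o)+2\pi(O_k)\int|F|\,dP .$$

Given $O_k$, Minkowski's inequality bounds the $L^2$ norm of this expression by $C\Lambda\pi(O_k)$. Summing over $j$ and applying Efron–Stein gives $\operatorname{var}(\sum_js_j^2)\le Cm^3\Lambda^2E\pi^2\le CB$. ∎

### A·3. Bias and variance

Now let $\pi(z)=\operatorname{pr}(\|Z-z\|\le h)$ and $r=(nh^{d/2})^{-1}$. Consider the bounds

$$\|f_A\|_2\le C_1,\qquad E\pi^2(Z)\le C_1h^d/n,\qquad\{1+n\sup_z\pi(z)\}^3\le C_1/r. \tag{A2}$$

For a fixed unit vector $u$, write $\sigma^2(u)=\operatorname{var}\langle u,\hat\mu_2\rangle$. Let $\hat\sigma^2(u)$ denote (2) with $u$ in place of $\hat u$. With $\hat K$ the Fourier transform of $K$, put

$$\beta^2=\int|1-\hat K(h\xi)|^2W(A\xi)\,d\xi.$$

**Lemma 3.** *Under Condition 2 and (A2), the following hold for every conditional law of $Y$ and every unit vector $u$, with constants depending only on $C_1$, $K$ and $d$:*

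(a) $\|E\hat\mu_k-\mu\|\le C\beta$ and $E\|\hat\mu_k-E\hat\mu_k\|^2\le Cr^2$ for $k=1,2$;

(b) $E|\hat\sigma^2(u)-\sigma^2(u)|\le Cr^{5/2}$;

(c) if $\sigma(u)>0$, the Kolmogorov distance between $\langle u,\hat\mu_2-E\hat\mu_2\rangle/\sigma(u)$ and $N(0,1)$ is at most $C\{r^5/\sigma^4(u)\}^{1/5}$;

(d) $\sigma^2(u)/r^2\ge ch^dE\langle u,G_{12}\rangle^2-C/n$.

*Proof.* Since $K$ is even, exchanging the two observations gives

$$EG_{12}=E\big[\{(K_h*f_A)(Z)\phi(X)-(K_h*g_A)(Z)\}\otimes\psi(Y)\big].$$

Subtracting $\mu$ and using $\|\phi\|=\|\psi\|=1$, we obtain

$$\|EG_{12}-\mu\|\le\|f_A\|_2\big(\|K_h*f_A-f_A\|_2+\|K_h*g_A-g_A\|_2\big).$$

The Fourier transforms of $f_A$ and $g_A$ have squared norms $|\chi(A\xi)|^2$ and

$$E\big\{e^{-\|X_1-X_2\|^2/2}e^{i\xi^{\mathsf T}A^{\mathsf T}(X_1-X_2)}\big\}=E|\chi(A\xi+\tau)|^2 .$$

Plancherel's theorem, applied coordinatewise to $g_A$, proves the bias bound.

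Let $J_{12}=1(\|Z_1-Z_2\|\le h)$. Then $\|G_{12}\|\le Ch^{-d}J_{12}$, and Young's inequality gives $EJ_{12}\le Ch^d\|f_A\|_2^2$. Consequently

$$E\|G_{12}\|^2\le Ch^{-d},\qquad E\|E(G_{12}\mid O_1)\|^2\le Ch^{-2d}E\pi^2(Z)\le Ch^{-d}/n .$$

The Hoeffding decomposition now gives the variance bound in (a).

The second-order Hoeffding component of $\langle u,G_{12}\rangle$ has second moment at least

$$E\langle u,G_{12}\rangle^2-2E\|E(G_{12}\mid O_1)\|^2.$$

This moment contributes to $\sigma^2(u)$ with factor $\binom m2^{-1}$, which proves (d).

Finally, apply Lemma 2 to a constant multiple of $h^d\langle u,G_{12}\rangle$. Here $V\asymp r^{-4}\sigma^2(u)$ and $B\le Cr^{-3}$, giving (b) and (c). ∎

**Lemma 4.** *Conditions 1–3 imply (A2) and $\beta=o(r_n)$.*

*Proof.* By Taylor expansion, $|1-\hat K(\xi)|/\|\xi\|^t$ is bounded and tends to zero at the origin. Dominated convergence gives $\beta=o(h^t)$, and $h^t\asymp r_n$.

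If $t<d/2$, Sobolev embedding gives $f_A\in L^{2d/(d-2t)}$. Hölder's inequality yields $\sup\pi\le Ch^{d/2+t}\le C/n$. Together with $E\pi(Z)\le Ch^d$, this proves (A2).

If $t=d/2$, then $f_A\in L^3\cap L^6$ and $h^d\asymp1/n$. Hölder's and Young's inequalities give $\sup\pi\le Cn^{-5/6}$ and $E\pi^2(Z)\le Ch^{2d}\|f_A\|_3^3$. Since $r_n\asymp n^{-1/2}$, (A2) again follows. ∎

### A·4. Proofs of Theorems 1–3

Condition on the first half of the sample. By Lemmas 3 and 4, for each $\delta>0$,

$$\frac{\hat D-\langle\hat u,\mu\rangle}{\hat\sigma}\ \text{ converges in law to }N(0,1),\ \text{uniformly on the event }\{\sigma(\hat u)\ge\delta r_n\}. \tag{A3}$$

*Proof of Theorem 1.* For (i), let $v_a(z)=\operatorname{var}\{a(X)\mid Z=z\}$, and define $v_b$ in the same way for $Y$. Let $L_h=h^dK_h^2$. Under (1), the pairs $(X_1,X_2)$ and $(Y_1,Y_2)$ are independent given $(Z_1,Z_2)$. Hence

$$4h^dE\langle a\otimes b,G_{12}\rangle^2\ge\int\{L_h*(v_af_A)\}\,v_bf_A .$$

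We have $v_a(z)=\langle a,\Gamma(z)a\rangle$, where $\Gamma(z)$ is the conditional covariance operator of $\phi(X)$. The function $\Gamma f_A$ is square integrable in Hilbert–Schmidt norm, so $L_h*(\Gamma f_A)\to(\int K^2)\Gamma f_A$ in $L^2$. Because $0\le v_b\le1$, the right side above equals

$$\Big(\int K^2\Big)\int v_av_bf_A^2+o(1),$$

uniformly in $a$, $b$ and the link.

Let $e_n$ be a leading unit eigenvector of the covariance operator of $\hat\mu_1$, which is also that of $\hat\mu_2$. Lemma 3(d) and $\kappa\ge\kappa_0$ now give $\sigma(e_n)\ge cr_n$ for large $n$, with $c$ not depending on the link. Therefore

$$\sigma(\hat u)\ge cr_n|\langle e_n,\hat\mu_1\rangle|/\|\hat\mu_1\|.$$

Lemma 3(c), applied to the first half, gives $\operatorname{pr}(|\langle e_n,\hat\mu_1\rangle|\le\delta r_n)\le C\delta+o(1)$. Since $\mu=0$, Lemma 3(a) gives $\operatorname{pr}(\|\hat\mu_1\|>r_n/\delta)\le C\delta^2$. Thus, for $\delta<1$, we have $\sigma(\hat u)\ge c\delta^2r_n$ except with probability $C\delta+o(1)$. Apply (A3), and then let $\delta\to0$.

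For (ii), we have $D>0$ and

$$0\le D-\langle\hat u,\mu\rangle=\tfrac12D\|\hat u-\mu/D\|^2\le2\|\hat\mu_1-\mu\|^2/D=O_p(r_n^2).$$

For any unit $u$, Cauchy–Schwarz gives

$$\langle u,EG_{12}\rangle^2\le EJ_{12}\,E\langle u,G_{12}\rangle^2\le Ch^dE\langle u,G_{12}\rangle^2.$$

As $\langle\hat u,EG_{12}\rangle\to D$ in probability, Lemma 3(d) shows that $\sigma(\hat u)\ge cr_n$ with probability tending to one. By Lemma 3(b), the same is true of $\hat\sigma$. The result follows from (A3). ∎

*Proof of Theorem 2.* Since $D-2\|\hat\mu_1-\mu\|\le\langle\hat u,\mu\rangle\le D$,

$$|\hat D-D|\le2\|\hat\mu_1-\mu\|+\|\hat\mu_2-\mu\|.$$

Part (i) follows from Lemma 3(a) and (b).

For large $n$, the event in (ii) implies

$$\langle\hat u,\hat\mu_2-E\hat\mu_2\rangle>z_\alpha\hat\sigma+\eta r_n/2.$$

If $\sigma(\hat u)\le\alpha^{1/2}\eta r_n/2$, Chebyshev's inequality bounds its conditional probability by $\alpha$. Otherwise Lemma 3(b) and (c) bound it by $\alpha+o(1)$, uniformly. ∎

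*Proof of Theorem 3.* For densities in $\mathcal F$, we have $f_A\le C$ for every $A$. Thus (A2) holds with a common constant whenever $nh^d\le1$ and $r\le1$.

Condition 2 gives $|1-\hat K(\xi)|^2\le C\|\xi\|^{p-d}$. Applying Lemma 1 to $F(\theta)=\|\theta\|^{p-d}W(\theta)$ and using Plancherel's theorem, we find

$$E\beta^2\le C(h/\varepsilon)^{p-d}\int W\le C(h/\varepsilon)^{p-d}=Cr^2\,n^2h^p/\varepsilon^{p-d}. \tag{A4}$$

Hence $\beta=o_p(r_n)$, uniformly in $A_0$ and the density. Also $r_n\to0$. The proof of Theorem 2 uses only these facts and (A2), so it applies conditionally on $A$. ∎

### A·5. Proof of Theorem 4

*Upper bound.* If $n\varepsilon^{d/2}<1$, then $\rho_n=1$. Since $D$ is bounded over $\mathcal F$, the class $\mathcal M_1(C)$ is empty for large $C$.

Otherwise take

$$h=\min\{n^{-1/d},(\varepsilon^{p-d}/n^2)^{1/p}\},$$

so that $r=\rho_n\le1$. Inequality (A4) holds for both distributions of $A$. With Lemma 3(a), it gives $E\|\hat\mu_1-\mu\|^2\le C'\rho_n^2$ in every model. The test that rejects when $\|\hat\mu_1\|>C\rho_n/2$ has total error at most $8C'/C^2$, which is at most $\eta$ for large $C$.

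*Lower bound.* We compare mixtures whose one-observation distributions agree within each cell of a partition, as in Robins et al. (2009). The additional difficulty is that the predictor density must be chosen before $A$. Until the choice of $b$ in Step 5, constants depend only on $p$ and $d$. For the invariant distribution, choose $(A_0,B_0)$ arbitrarily. In both cases $\|B_0^{\mathsf T}A\|\le p\varepsilon$. Boundaries of boxes and cells are ignored, as they have probability zero.

*Step 1: predictor densities.* Let $f_0$ be the uniform density on the unit ball. For a small constant $b>0$, put

$$w=b\min\{1,(n^2\varepsilon^d)^{-1/p}\},\qquad\delta=\varepsilon w,$$

so that

$$n^2\delta^dw^{p-d}\le b^p. \tag{A5}$$

Take a grid with a vertex at the origin, with spacing $\delta$ along the columns of $A_0$ and $w$ along those of $B_0$. The boxes contained in the unit ball form pairs $E_k,-E_k$. Let $e_k=1_{E_k}-1_{-E_k}$. For independent fair signs $\xi_k$, define

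$$f_\xi=f_0\Big(1+\tfrac12\sum_k\xi_ke_k\Big).$$

This density belongs to $\mathcal F$, does not depend on $A$, and satisfies $f_\xi(x)+f_\xi(-x)=2f_0(x)$.

*Step 2: cells.* Now fix $A$. The image of each box under $A^{\mathsf T}$ has diameter less than $2p^2\delta$. Partition $\mathbb R^d$ into cubes of side $8p^2\delta$, with a vertex at the origin. Call the union of a cube and its reflection through the origin a cell, and denote the cells by $C_j$.

Choose measurably a unit vector $a$ with $A^{\mathsf T}a=0$, and let $s(x)=\operatorname{sign}(a^{\mathsf T}x)$. Call pair $k$ good if $A^{\mathsf T}E_k$ lies in a single cell and $E_k$ does not meet the hyperplane $a^{\mathsf T}x=0$. On a good pair, $s=o_ke_k$ for a sign $o_k$. Let $\mathcal G$ be the union of the good pairs.

By comparing volumes, the number $N_j$ of good pairs that project into $C_j$ is at most $Cw^{d-p}$. We may therefore choose $\rho=c_1w^{(p-d)/2}$, with $0<c_1\le1/10$, so that $100\rho^2N_j\le1$ for all $j$.

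For $N_j\ge1$ and $0\le\lambda\le N_j^{-1/2}$, we have $\cos^{N_j-1}\lambda\ge1/2$ and $\sin\lambda\ge4\lambda/5$. By continuity there is a smallest $\lambda_j$ in this interval such that

$$\sin\lambda_j\cos^{N_j-1}\lambda_j=4\rho,\qquad\text{and then}\quad\sin\lambda_j\le8\rho. \tag{A6}$$

*Step 3: the two mixtures.* In both mixtures $Y\in\{-1,1\}$.

For the null mixture, use the density $f_\xi$. Given $\xi$, draw independent signs $\zeta_j$ with means $\sin(\lambda_j\sum_ko_k\xi_k)$, where the sum runs over the good pairs of $C_j$. The mean is zero if $N_j=0$. Set

$$E(Y\mid X)=\zeta_j/2\qquad(Z\in C_j).$$

Generate the $\zeta_j$ from auxiliary uniform variables. For fixed values of these variables and of $\xi$, the construction is a model in $\mathcal M_0$.

For the alternative mixture, use the density $f_0$, take independent fair signs $\zeta_j$, and set

$$E(Y\mid X)=\zeta_j/2+\rho1_{\mathcal G}(X)s(X)\qquad(Z\in C_j).$$

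*Step 4: separation.* The function $v(x)=(a^{\mathsf T}x)e^{-\|x\|^2/2}$ has unit norm in $\mathcal H_X$. Under $f_0$, reflection in the direction $a$ shows that $E\{v(X)\mid Z\}=0$. Pair $\mu$ with $v\otimes\{\psi(1)-\psi(-1)\}$. The terms depending only on $Z$ vanish, leaving

$$D\ge c\rho\,E\big\{f_A(Z)1_{\mathcal G}(X)|a^{\mathsf T}X|e^{-\|X\|^2/2}\big\}.$$

Consider the points $x$ satisfying

$$\|A^{\mathsf T}x\|\le\tfrac14,\qquad\|x-AA^{\mathsf T}x\|\le\tfrac14,\qquad|a^{\mathsf T}x|\ge\tfrac18,$$

and for which $A^{\mathsf T}x$ lies in the concentric subcube of half the side of its grid cube. For small $b$, these points belong to $\mathcal G$ and have total volume at least $c$. Moreover $f_A(A^{\mathsf T}x)\ge c$ on this set. Thus $D\ge c\rho$ for every admissible $A$ and every $\zeta$.

*Step 5: distance between the mixtures.* Condition on the unordered sets $\{X_i,-X_i\}$. Their joint distribution is the same in both mixtures and is independent of $(\xi,\zeta)$. They determine the cell of each observation and the indicator $g_i=1_{\mathcal G}(X_i)$. By (A5), two observations fall in the same pair of boxes with probability at most $Cb^p$. Suppose that this does not happen.

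The remaining data are $(s_i,Y_i)$. Here $s_i=e_k(X_i)$ if $X_i$ lies in a pair $k$ that is not good, and $s_i=s(X_i)$ otherwise. In both mixtures the $s_i$ are independent fair signs, and the data from different cells are independent.

Consider a cell $C_j$ with $l$ observations. Its probability functions under the two mixtures are

$$p_0(s,y)=2^{-2l-1}\sum_{\zeta=\pm1}\{1+\zeta\bar\zeta(s)\}\prod_{i=1}^l(1+y_i\zeta/2),$$

$$p_1(s,y)=2^{-2l-1}\sum_{\zeta=\pm1}\prod_{i=1}^l\{1+y_i(\zeta/2+\rho g_is_i)\},$$

where $\bar\zeta(s)$ is the null conditional mean of $\zeta_j$ given $s_1,\ldots,s_l$.

Suppose that $l'$ good pairs of the cell are occupied. Given their signs, the mean of $\zeta_j$ is

$$\sin\Big(\lambda_j\sum_{\text{occupied }k}o_k\xi_k\Big)\cos^{N_j-l'}\lambda_j.$$

By (A6), $|\bar\zeta(s)|\le8l\rho$. If $l=1$ and the observation lies in good pair $k$, then $E(o_k\xi_k\mid s_1)=s_1/2$. Hence $\bar\zeta(s)=2\rho g_1s_1$ whenever $l=1$, and in that case

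$$p_0=p_1=(1+\rho g_1s_1y_1)/4.$$

For $l\ge2$, let $p_*$ be $p_1$ with $\rho=0$, and write $\mathrm H^2(p,q)=\sum(p^{1/2}-q^{1/2})^2$. Since $|p_0/p_*-1|\le8l\rho$, we have $\mathrm H^2(p_0,p_*)\le64l^2\rho^2$. Given $\zeta$, the laws $p_1$ and $p_*$ are products whose factors have likelihood ratios within $2\rho$ of one. Subadditivity and convexity give $\mathrm H^2(p_1,p_*)\le4l\rho^2$. Therefore, for every $l$,

$$\mathrm H^2(p_0,p_1)\le Cl(l-1)\rho^2.$$

Each cell has probability at most $C\delta^d$. By (A5), the expected sum of these bounds over the cells is at most $Cn^2\delta^d\rho^2\le Cb^p$. The total variation distance between the mixtures is thus at most $Cb^p+Cb^{p/2}$, for every admissible $A$. Choose $b$ so that this is at most $\eta$. Averaging over $A$ and using Step 4 gives

$$R_n\big[c\min\{1,(n\varepsilon^{d/2})^{-(1-d/p)}\}\big]\ge1-\eta,$$

where $c$ now depends also on $\eta$.

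*Step 6: the parametric bound.* Use the density $f_0$, and compare $E(Y\mid X)=0$ with $E(Y\mid X)=\eta n^{-1/2}s(X)$. The squared Hellinger distance between the two samples is at most $\eta^2$. The calculation in Step 4 gives $D\ge c\eta n^{-1/2}$ under the second law. Hence $R_n(c\eta n^{-1/2})\ge1-\eta$. Since $R_n$ is nonincreasing, the two lower bounds together prove the theorem. ∎
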